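# Convergence of Generalized Benders Decomposition to Saddle Points

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On nonconvex problems, generalized Benders decomposition is often run with cuts obtained by freezing the subproblem solution in the Lagrangian. It may then stop at a nonstationary point. This paper asks whether a limit that *is* stationary must be a local minimum, barring coincidences in the data. We consider a sum of $C^2$ terms on a polytope, written with one epigraph variable per term and a penalized slack. The method uses basic multipliers and starts from a strictly feasible point.

If the sum has one variable, or if every term is convex or concave, the answer at interior points is yes for almost every linear cost. In general it is no. Any $C^2$ function with an interior nondegenerate saddle can be split into five terms, with suitably scaled constraints, so that the method converges to the saddle from every strictly feasible start of higher value. The bounds never cross and their gap closes geometrically. This behavior persists under all sufficiently small $C^2$ perturbations of the terms. With one auxiliary variable, the same holds for any interior nondegenerate local maximum.

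## 1. Introduction

Generalized Benders decomposition (GBD) treats problems of the form

$$\min_{x,y}\ f(x,y)\quad\text{s.t.}\quad G(x,y)\le 0,\quad x\in X,\ y\in Y \tag{1}$$

by alternating between a subproblem in $x$, with optimal value $v(y)$, and a master problem in $y$ (Benders, 1962; Geoffrion, 1972). In a widely used version, a subproblem solution $x^k$ with multipliers $u^k$ contributes the cut

$$\eta\ \ge\ f(x^k,y)+(u^k)^TG(x^k,y). \tag{2}$$

The master problem minimizes $\eta$ subject to the cuts collected so far, and its value is denoted by LBD. The least value of $v$ found is denoted by UBD. The method stops when $\mathrm{UBD}\le \mathrm{LBD}+\varepsilon$.

Floudas *et al.* (1989) proposed this version as a search procedure for nonconvex problems. Cai *et al.* (2001) applied it, with penalized slacks, to large water resources models. Sahinidis and Grossmann (1991) showed that the cuts (2) can remove every local minimum. In their bilinear example, a whole interval of starting points leads to nonstationary points. Bagajewicz and Manousiouthakis (1991) reported related failures and gave a test of whether the final point is a candidate local minimum.

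A nonstationary limit is exposed by checking the Kuhn–Tucker conditions. Suppose, however, that the bounds close without crossing and the limit passes this check. Is it then a local minimum? The projected problem of Sahinidis and Grossmann has a stationary maximum, but GBD reaches it only by starting there. This suggests that such outcomes are accidents.

The theory of other methods suggests the same. With suitable step sizes, gradient, coordinate and mirror descent avoid strict saddles from almost every start (Lee *et al.*, 2019). For weakly convex semialgebraic functions with a generic linear cost, similar results hold for proximal methods (Davis and Drusvyatskiy, 2022) and stochastic subgradient methods (Bianchi *et al.*, 2024; Davis *et al.*, 2021). Li (2026) studies attraction to nonminimizers outside the weakly convex class. We know of no corresponding result, positive or negative, for GBD or for the cutting-plane method of Kelley (1960).

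We answer the question for a class of formulations whose projected function is weakly convex. Section 2 defines the class and derives the iteration. Section 3 gives two cases in which an interior stationary limit is almost always a local minimum. Section 4 shows that every interior nondegenerate saddle is a stable limit of GBD in some formulation of the class. The proofs are in the appendices.

## 2. Derivation of the Iteration

Let $Z\subset\mathbb R^d$ be a polytope with nonempty interior, and let the *terms* $w_0,\dots,w_m$ be $C^2$ near $Z$. To minimize

$$F(z)=b^Tz+\sum_{i=0}^m w_i(z)$$

over $Z$, take $y=(z,\xi)\in Y=Z\times[-K,K']^{m+1}$ as the complicating variables in the following problem.

**Problem (P):**

$$\min\ b^Tz+\sum_i\xi_i+\mu\sigma$$

$$\text{s.t.}\quad \kappa_i\big(g_i(x,z)-\xi_i\big)\le\sigma\quad(i=0,\dots,m),\qquad x=z,\qquad \sigma\ge0 .$$

Here $x$ ranges over a convex neighborhood of $Z$. Each $g_i$ is differentiable, convex in $x$ and affine in $z$, with $g_i(z,z)=w_i(z)$. One choice is $g_i=w_i(x)+Mx^T(x-z)$ with $M$ large. For a quadratic term one may instead replace $z^TWz$ by $x^TWz$. If all terms are quadratic, (P) is then a bilinear program, and its subproblem and master problem are both linear programs.

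Write $T_{i,q}(z)=w_i(q)+\nabla w_i(q)^T(z-q)$. The constants are *admissible* if

$$\kappa_i\ge1,\qquad \mu>m+1,\qquad w_i(z)>-K,\qquad T_{i,q}(z)<K'\qquad(z,q\in Z).$$

We always assume this. The projected function is

$$v(y)=b^Tz+\sum_i\xi_i+\mu\max\Big\{0,\ \max_i\kappa_i\big(w_i(z)-\xi_i\big)\Big\}.$$

Its minimum over $\xi$ is $F(z)$, attained only at $\xi=w(z)$. Thus (P) is an exact formulation.

An interior stationary point $z^*$ of $F$ gives a Kuhn–Tucker point of (P) with $y^*=(z^*,w(z^*))$. The active gradients there are linearly independent, and the inequality multipliers $1/\kappa_i$ and $\mu-\sum 1/\kappa_i$ are positive. The reduced Hessian is $\nabla^2F(z^*)$.

By a *run* we mean GBD with the cuts (2) under two conventions:

- The start $y^0$ is *strictly feasible*: $\xi_i^0>w_i(z^0)$ for all $i$.
- The subproblem returns basic multipliers, as the simplex method does. When $\sigma>0$, one most violated constraint therefore receives the multiplier $\mu$.

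All ties may be broken arbitrarily.

The first cut is $\eta\ge b^Tz+\sum\xi_j$. If constraint $i$ later receives the multiplier $\mu$ at $z=q$, the multiplier of $x-z=0$ is $-\mu\kappa_i\nabla_xg_i(q,q)$. The cut (2) is then

$$\eta\ \ge\ b^Tz+\sum_j\xi_j+\mu\kappa_i\big(T_{i,q}(z)-\xi_i\big),$$

and we say that *term $i$ is cut at $q$*. Let $Q_i$ be the set of such points so far, and put

$$\ell_i=\max\Big\{-K,\ \max_{q\in Q_i}T_{i,q}\Big\},\qquad e_i=w_i-\ell_i,\qquad S_i=\kappa_ie_i .$$

At a feasible point of the master problem, let $\tau=(\eta-b^Tz-\sum\xi_j)/\mu\ge0$. The constraints give $\xi_i\ge\ell_i(z)-\tau$, so

$$\eta\ge b^Tz+\sum_i\ell_i(z)+(\mu-m-1)\tau .$$

Every optimum therefore has $\tau=0$ and $\xi=\ell(z)$. Iteration $k\ge1$ reduces to two steps.

**Step 1.** Choose a minimizer $z^k$ of $b^Tz+\sum\ell_i(z)$ over $Z$. The minimum is $\mathrm{LBD}_k$, and $y^k=(z^k,\ell(z^k))$.

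**Step 2.** Let $E_k=\max_iS_i(z^k)$, so that $v(y^k)=\mathrm{LBD}_k+\mu\max\{E_k,0\}$. Set $\mathrm{UBD}_k=\min_{j\le k}v(y^j)$. Unless the method stops, $E_k>0$ and one term with $S_i(z^k)=E_k$ is cut at $z^k$.

These are also the iterates of Kelley's method for the constraints $\kappa_i(w_i(z)-\xi_i)\le0$.

## 3. Application to Convex and Concave Terms

A tangent plane of a concave term lies above that term. The term is consequently cut at most once, and its model can be exact at a stationary limit only by coincidence. Appendix A makes this precise.

**Theorem 1:** Fix $Z$, the terms and admissible constants. For almost every $b\in\mathbb R^d$, every run has the following property. Suppose that the iterates $y^k$, $k\ge1$, converge to or end at $(z^*,w(z^*))$, where $z^*$ is an interior stationary point of $F$. Then $\nabla^2F(z^*)$ is nonsingular, and every term that is concave near $z^*$ has $\nabla^2w_i(z^*)=0$.

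**Corollary 1.1:** If, in addition, $d=1$ or every term is convex or concave, then $z^*$ is a strict local minimizer of $F$.

Indeed, in both cases each $\nabla^2w_i(z^*)$ must be positive semidefinite, and their sum is nonsingular. Convergence to an interior saddle for an open set of costs thus requires at least two variables and a term that is neither convex nor concave.

## 4. Application to Indefinite Terms

Two variables and one such term are enough. Let $z=(c,t)\in[-11,11]^2$, let $\delta>0$ be small, and consider the following data with $b=0$.

| $i$ | $w_i$ | $\kappa_i$ |
|---|---|---|
| 0 | $\frac12(c^2+t^2)-c$ | sufficiently large |
| 1 | $\frac16c^2+c$ | $1$ |
| 2 | $\frac12\delta c^2$ | $\delta^{-2}$ |
| 3 | $\frac12\delta^3c^2+t^2$ | $2\delta^{-6}$ |
| 4 | $\frac12\delta^3c^2-2t^2$ | $\delta^{-6}$ |

The sum is $(\frac23+\frac\delta2+\delta^3)c^2-\frac12t^2$. Its only local minima are $(0,\pm11)$, and both are global. Nevertheless, for suitable $K$ and $\mu$, GBD converges to the saddle at the origin.

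In outline, the large weight $\kappa_0$ makes the master problem treat $w_0$ almost exactly. The variable $c$ acts as a clock that is multiplied by about $-1/3$ in each cycle. Its movements deactivate old cuts and force the other terms to be cut in the order

$$3,\ 4,\ 2,\ 3,\ 4,\ (3,\dots,3),\ 1. \tag{3}$$

If the active cuts of terms 3 and 4 were made at $t_3$ and $t_4$, the master problem chooses approximately $t=4t_4-2t_3$. Suppose a cycle begins with $t_4=a$. Up to small errors, it proceeds as follows.

1. Term 3 was resolved in the previous cycle, so $t=t_3=\frac43a$. This is a move away from the saddle.
2. Terms 3 and 4 are both cut there, which gives $t=\frac83a$.
3. Term 3 is cut again and overcorrects, giving $t=4\cdot\frac43a-2\cdot\frac83a=0$.
4. Term 4 is cut at $t=0$, whatever $a$ was.

The cancellation depends only on second derivatives, so it follows the saddle when the data are perturbed. The principle is related to stabilization by delayed feedback (Pyragas, 1992), especially its periodically switched form (Schuster and Stemmler, 1997). Here GBD itself generates the delays and the switching, while retaining every cut.

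The general result is proved in Appendix B.

**Theorem 2:** Let $\bar F$ be $C^2$ near $Z$, and let $\bar z$ be an interior stationary point at which its Hessian is nonsingular and indefinite. There exist terms $\bar w_0,\dots,\bar w_4$ with sum $\bar F$, the first four being convex quadratics, and constants $\kappa_i,\mu,K,\rho>0$ with the following property.

Let $|b|<\rho$ and $\|w_i-\bar w_i\|_{C^2(Z)}<\rho$ for all $i$, and take any admissible $K'$. Then $F$ has a nondegenerate saddle $z^*$ near $\bar z$, and every run with $v(y^0)>F(z^*)$ satisfies:

(i) With $\varepsilon=0$, the run is infinite and $y^k\to(z^*,w(z^*))$.

(ii) $\mathrm{LBD}_k<F(z^*)<\mathrm{UBD}_k$ for all $k$, and $\mathrm{UBD}_k-\mathrm{LBD}_k\le C\theta^k$ for some $C$ and some $\theta<1$.

(iii) With small $\varepsilon>0$, the run stops after $O(\log(1/\varepsilon))$ iterations, and the best point found has $|z-z^*|=O(\sqrt\varepsilon)$.

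The starts covered by the theorem all produce the same first cut. The fraction of the volume of $Y$ that they fill tends to one as $K'\to\infty$.

**Corollary 2.1:** For $d=2$ and five quadratic terms, there are constants and a nonempty open set of coefficients for which (i)–(iii) hold, with every subproblem and master problem a linear program.

This is the case of quadratic $\bar F$, for which $\bar w_4$ is also quadratic.

**Corollary 2.2:** Let $\bar z$ be an interior nondegenerate local maximum of $\bar F$. Then Theorem 2 applies at $(\bar z,0)$ to the equivalent problem of minimizing $\bar F(z)+\zeta^2$ over $Z\times[-1,1]$.

For instance, the projected objective of Sahinidis and Grossmann equals $-4/y-y$ on $[2/3,4]$. In their formulation its maximum $y=2$ is reached from a single start. In the formulation of Corollary 2.2 it is a stable limit.

**Remark 2.1:** The formulation in Theorem 2 is built for the given saddle, and its constraints have widely different scales. The theorem does not say how often this behavior occurs in practical models. The perturbations it allows are those of the terms and of $b$, with the structure of (P) kept fixed.

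**Remark 2.2:** Although $F$ is smooth, $v$ has a kink at the limit. We have not decided whether GBD can converge stably to a saddle at which $v$ itself is $C^2$. Nor have we decided whether Corollary 2.2 needs the auxiliary variable when $d\ge2$. By Corollary 1.1, it does when $d=1$.

## 5. Conclusions

For the formulations (P), whether an interior stationary limit of GBD is a local minimum depends on how the objective is split. With one variable, or with only convex and concave terms, it is a local minimum for almost every linear cost. With a single indefinite term, any interior nondegenerate saddle can be the limit for an open set of data. Geometrically closing bounds and a successful Kuhn–Tucker check therefore do not establish local optimality, even after a small random perturbation of the costs.

## Appendix A: Proof of Theorem 1

For fixed finite sets $Q_0,\dots,Q_m$, the epigraph of $\sum\ell_i$ over $Z$ has finitely many vertices, and they do not depend on $b$. For $b$ outside finitely many hyperplanes, Step 1 has a unique solution, given by one of these vertices. Starting from empty sets and adding such points in all possible ways produces only countably many tuples $(Q_i)$. Hence there is a countable set $A$ that, for almost every $b$, contains all iterates $z^k$, $k\ge1$, of all runs.

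Let $A'$ be the union of $A$ and the sets

$$\{z\in\operatorname{int}Z:\ w_i(z)=T_{i,q}(z),\ \nabla^2w_i(z)\ne0\},\qquad 0\le i\le m,\quad q\in A .$$

For any $C^1$ function $\varphi$, the set $\{\varphi=0,\ \nabla\varphi\ne0\}$ has measure zero. Applying this to $w_i-T_{i,q}$ and to its partial derivatives shows that $A'$ has measure zero. So does its image under the $C^1$ map $-\sum\nabla w_i$. By Sard's theorem, so does the set of critical values of that map.

Since $b=-\sum\nabla w_i(z^*)$, for almost every $b$ the Hessian $\nabla^2F(z^*)$ is nonsingular and $z^*\notin A'$. In particular $z^*\notin A$, so the run is infinite.

Suppose $w_i$ is concave on a ball around $z^*$. Once term $i$ has been cut in this ball, $e_i\le0$ throughout the ball, and it is not cut there again. Only finitely many iterates lie outside the ball, so $\ell_i$ eventually stops changing. Its final form satisfies

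$$\ell_i(z^*)=\lim_k\xi_i^k=w_i(z^*)>-K .$$

Thus $w_i(z^*)=T_{i,q}(z^*)$ for some $q\in A$. Since $z^*\notin A'$, we conclude that $\nabla^2w_i(z^*)=0$. ∎

## Appendix B: Proof of Theorem 2

Throughout, $\delta$ is a sufficiently small absolute constant and $\gamma=\delta^{11/4}$. Until the final part of the proof, the constants in $O(\cdot)$ are absolute and the stopping test is ignored.

### Construction

Write $z=(c,t,s)\in\mathbb R\times\mathbb R^\nu\times\mathbb R^{d-1-\nu}$, where $\nu$ is the number of negative eigenvalues of $\nabla^2\bar F(\bar z)$. Let $W_0=I$ and $W_i=\operatorname{diag}(\alpha_i,\beta_iI,0)$ for $i=1,\dots,4$, with

$$\alpha=(\tfrac13,\delta,\delta^3,\delta^3),\qquad \beta=(0,0,2,-4),\qquad (\kappa_1,\dots,\kappa_4)=(1,\delta^{-2},2\delta^{-6},\delta^{-6}).$$

Then $\sum W_i=\operatorname{diag}(\frac43+\delta+2\delta^3,-I,I)$. Steps 1 and 2 are affinely invariant, so we may choose coordinates in which $\bar z=0$ and $\nabla^2\bar F(0)=\sum W_i$. Define

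$$\bar w_0=\tfrac12|z|^2-r_0c,\qquad \bar w_1=\tfrac16c^2+r_0c,\qquad \bar w_i=\tfrac12z^TW_iz\ \ (i=2,3),\qquad \bar w_4=\bar F-\sum_{i\le3}\bar w_i .$$

The term $\bar w_4$ does not depend on $r_0$. At the origin its gradient is zero and its Hessian is $W_4$. Choose the remaining constants in this order:

- $r_0>0$ is so small that the ball $|z|\le11r_0$ lies in $Z$ and $\|\nabla^2\bar w_4-W_4\|\le\delta^6/2$ on it.
- $K\ge\delta^{-7}r_0^2$ and $K\ge10(1+\max_i\max_Z|\bar w_i|)$.
- $\Lambda$ bounds the Hessians of $F$ and all $w_i$ on $Z$ whenever $\rho\le1$, and $\mu=\Lambda+6$.
- $\kappa_0\ge1$ is as large as Lemma B1 requires.
- $\rho\le1$ is small enough for the estimates below.

By the implicit function theorem, $F$ has a nondegenerate saddle $z^*$ that tends to $0$ with $\rho$. Move the origin to $z^*$, and subtract the first-order Taylor polynomial of $w_i$ at $z^*$ from both $w_i$ and $\ell_i$. This leaves $e_i$ unchanged. Since $b+\sum\nabla w_i(z^*)=0$, the objective of Step 1 becomes $F(z^*)+\sum\ell_i$. We may therefore assume

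$$z^*=0,\qquad b=0,\qquad w_i(0)=0,\qquad \nabla w_i(0)=0 .$$

The bound $-K$ in $\ell_i$ has become an affine function $\lambda_i$, with $0.9K\le w_i-\lambda_i\le1.1K$ on $Z$. For small $\rho$,

$$\nabla\lambda_1=(-r_0,0,0)+O(\delta^6r_0),\qquad \nabla\lambda_i=O(\delta^6r_0)\quad(i=2,3,4). \tag{B-1}$$

Moreover, $\|\nabla^2w_i-W_i\|\le\delta^6$ on $B=\{|z|\le10r_0\}\subset Z$, and for $i=0$ this holds on all of $Z$. In particular $w_0$ is strongly convex and $\ell_0\le w_0$.

Put $D_i(z,q)=w_i(z)-T_{i,q}(z)$, and write $q=(c_q,t_q,s_q)$. For $z,q\in B$ and $i\ge1$,

$$D_i(z,q)=\tfrac12\alpha_i(c-c_q)^2+\tfrac12\beta_i|t-t_q|^2+O(\delta^6|z-q|^2). \tag{B-2}$$

This is less than $0.9K$. Hence, once term $i$ has been cut in $B$, we have $e_i=\min_{q\in Q_i}D_i(\cdot,q)$ on $B$.

### The cuts of term 0

Call an iteration *minor* if it cuts term 0, and *major* if it cuts another term. Let $h=\ell_1+\dots+\ell_4$, and let $z^\circ$ minimize $w_0+h$ over $Z$. Only major iterations change $z^\circ$.

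**Lemma B1:** Let $r>0$ and $N=\{z:|z-z^\circ|\le\delta^3r\}$. Suppose that $|z^\circ|\le1.1r$ and that $S_1\ge\frac52r^2$ on $N$. Suppose also that either $r=r_0$ or each of $Q_1,\dots,Q_4$ contains a point of norm at most $4r$. Then the next major iteration occurs after finitely many minor ones, at a point of $N$. All these iterations satisfy

$$E_k\ge r^2+|z^k|^2. \tag{B-3}$$

**Proof:** Let $\Delta=|z^k-z^\circ|$. Since

$$(\ell_0+h)(z^k)\le(\ell_0+h)(z^\circ)\le(w_0+h)(z^\circ),$$

strong convexity gives $e_0(z^k)\ge\Delta^2/4$.

Suppose $z^k\notin N$, so that $r<\delta^{-3}\Delta$. For $i\ge1$, either $e_i(z^k)\le1.1Kr^2/r_0^2$ or $e_i(z^k)\le\Lambda(\Delta+6r)^2$, according to which hypothesis holds. Thus $S_1(z^k),\dots,S_4(z^k)$ and $r^2+|z^k|^2$ are all at most $C_1\Delta^2$, where $C_1$ depends only on $\delta,r_0,K,\Lambda$. Fix $\kappa_0>4C_1$. Then the iteration is minor and (B-3) holds.

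If $z^k\in N$, then (B-3) follows from $S_1\ge\frac52r^2$.

Finally, $e_0(z^k)\le|z^k-q|^2$ for every $q\in Q_0$. A minor iterate $z^k$ and any earlier minor iterate $q$ therefore satisfy

$$\kappa_0|z^k-q|^2\ge r^2+|z^k|^2. \tag{B-4}$$

Since $Z$ is bounded, only finitely many minor iterations can occur in succession. ∎

### The cycles

We divide the run into cycles, each ending with a cut of term 1. We shall show that the major iterations of cycle 0 cut terms $3,4,2,1$, and that those of every later cycle follow the order (3). The part of (3) in parentheses may be empty.

Call the first three major points of a cycle *early* and the others *late*. The *current group* $P_i$ of term $i\ge1$ consists of its latest cut point, except that all late points of term 3 in one cycle form a single group. Write $P_i=\{p_i\}$ for $i=1,2,4$, and define

$$\hat c=-\tfrac13c_{p_1}-\delta c_{p_2},$$

$$\phi(t)=\tfrac12|t|^2-4t_{p_4}^Tt+\max_{q\in P_3}\big(2t_q^Tt-|t_q|^2\big),\qquad \hat t=\arg\min\phi .$$

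In particular,

$$\hat t=4t_{p_4}-2t_q\qquad\text{if }P_3=\{q\}. \tag{B-5}$$

For $n\ge1$, let $r_n$ be the value of $\hat c$ at the start of cycle $n$, and let $r_n'$ be its value after term 2 is cut in that cycle. Put $r_0'=(1-\delta)r_0$. The invariants are as follows.

- **(I1)** $1-5\delta\le r_n'/r_n\le1-\delta/2$, and $|r_{n-1}/r_n+3|\le7\delta$ for $n\ge1$.
- **(I2)** Early points of cycle $n$ have $|c-r_n|\le10\delta^3|r_n|$. Late points have $|c-r_n'|\le10\delta^3|r_n|$.
- **(I3)** Major points of cycle $n$ have $|t|,|s|\le10\gamma|r_n|$.
- **(I4)** At the start of cycle $n\ge1$, the vector $a=t_{p_4}$ satisfies $|a|\le\gamma|r_n|$ and $\hat t=\frac43a+O(\delta^3|r_n|)$.

When discussing cycle $n$, we divide coordinates by $r_n$ and function values by $r_n^2$. This preserves (B-2) and makes $r_n=1$.

**Lemma B2:** Consider a moment in cycle $n\ge1$ up to which the stated order and (I1)–(I3) have held. Suppose that $|\hat t|\le9\gamma$. Then

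$$|c^\circ-\hat c|\le9\delta^3,\qquad t^\circ=\hat t+O(\delta^3),\qquad s^\circ=O(\delta^3).$$

Within distance $\delta^3$ of $z^\circ$ we have $e_i=\min_{q\in P_i}D_i(\cdot,q)$ for $i\ge1$, and

$$S_i=\tfrac12\kappa_i\alpha_i\big[(c-c_q)^2+O(\delta^{5/2})\big]\qquad(q\in P_i). \tag{B-6}$$

**Proof:** Let $h'=\sum_{i\ge1}\max_{q\in P_i}T_{i,q}$, and let $z'$ minimize $w_0+h'$ over $Z$. Points of the current groups have norm at most 4 and $t$-components $O(\gamma)$. The slopes of $h'$ therefore have norm less than 2. Hence $|z'|<3$, and $z'$ is interior.

The $c$- and $s$-components of the optimality condition give

$$|c'-\hat c|\le8\delta^3+O(\delta^6),\qquad s'=O(\delta^6).$$

For $|z|\le10$ and $q\in P_i$ we have $T_{i,q}(z)=q^TW_iz-\frac12q^TW_iq+O(\delta^6)$. By (I2), the expressions $\delta^3(c_qc-c_q^2/2)$ for $q\in P_3$ agree up to $O(\delta^6)$. Consequently, for some function $\psi$,

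$$(w_0+h')(z)=\phi(t)+\psi(c,s)+O(\delta^6).$$

Comparing $z'$ with $(c',\hat t,s')$ gives $\phi(t')\le\phi(\hat t)+O(\delta^6)$. By strong convexity, $t'=\hat t+O(\delta^3)$.

It remains to show that the omitted cuts are inactive. Let $|z-z'|\le\delta^3$. Since $\alpha_i\ge\delta^3$ and $\gamma^2=\delta^{11/2}$, equation (B-2) and (I3) give

$$2D_i(z,q)/\alpha_i=(c-c_q)^2+O(\delta^{5/2}c_q^2)\qquad(q\in Q_i,\ i\ge1). \tag{B-7}$$

If $\hat c=r_n'$, the distances $|c-c_q|$, from the newest points to the oldest, are:

- $O(\delta^3)$ for late points of cycle $n$;
- between $\delta/3$ and $6\delta$ for early points of cycle $n$;
- $4+O(\delta)$ for late points of cycle $n-1$;
- larger than these by at least $\delta$ for early points of cycle $n-1$;
- at least $\frac78|c_q|\ge7$ for all older points.

If $\hat c=r_n$, the first class is empty, the second is at distance $O(\delta^3)$, and the other estimates are unchanged.

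In either case, the differences in squared distance between classes exceed the errors in (B-7). For each term, the minimum of $D_i(z,\cdot)$ is thus attained in its newest class, which is $P_i$. Hence $h=h'$ near $z'$, and convexity gives $z^\circ=z'$. Equation (B-6) follows from (B-7) and (I2). ∎

**Lemma B3:** Every cycle is finite, follows the stated order and satisfies (I1)–(I4). Its number of major iterations is bounded independently of $n$. In the unscaled coordinates, (B-3) holds throughout cycle $n$ with $r=|r_n|$.

**Proof:** *Cycle 0.* A term $i\ge1$ that has not yet been cut has $S_i\in[0.9\kappa_iK,\,1.1\kappa_iK]$. One that has been cut in $B$ has $S_i=O(\delta^{-6})<0.9K$ on $B$. So the order is $3,4,2,1$, provided that the major points lie in $B$.

Before each of these four cuts, $h$ is affine on $B$, and $z^\circ$ solves $\nabla w_0=-\nabla h$. Applying (B-1) and Lemma B1 four times gives

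$$c^\circ=1,\quad 1-\delta^3,\quad 1-2\delta^3,\quad 1-\delta-2\delta^3,$$

each up to $O(\delta^4)$, with $t^\circ,s^\circ=O(\delta^3)$. Each cut is made within $\delta^3$ of $z^\circ$, so (I2) and (I3) hold.

At the end, $r_1=-\frac13(1+2\delta)+O(\delta^3)$, and both $t_{p_4}$ and $\hat t$ are $O(\delta^3)$. This gives the bound on $r_0/r_1$ in (I1), and (I4) for cycle 1.

*The first five major iterations of cycle $n\ge1$.* Initially $\hat c=1$, and all current groups have $c_q=-3+O(\delta)$. Cutting term 2 at $c=1+O(\delta^3)$ changes $\hat c$ to

$$r_n'=1-4\delta+O(\delta^2),$$

in agreement with (I1).

We obtain the rows of Table 1 in succession. In each row, $\hat t$ comes from (I4) or (B-5), and $|\hat t|\le3\gamma$. Lemma B2 then locates $z^\circ$ and gives the values $S_i$. Lemma B1 places the next major point within $\delta^3$ of $z^\circ$. That point satisfies (I2) and (I3) and has $t=\hat t+O(\delta^3)$.

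**Table 1.** *Explicit values of $S_i$ have relative error $O(\delta^{1/2})$. Values of $\hat t$ have additive error $O(\delta^3)$.*

| Major iteration | $\hat c$ | $\hat t$ | $S_1$ | $S_2$ | $S_3$ | $S_4$ | Term cut |
|---|---|---|---|---|---|---|---|
| 1 | $1$ | $4a/3$ | $8/3$ | $8\delta^{-1}$ | $16\delta^{-3}$ | $8\delta^{-3}$ | 3 |
| 2 | $1$ | $4a/3$ | $8/3$ | $8\delta^{-1}$ | $O(\delta^{-1/2})$ | $8\delta^{-3}$ | 4 |
| 3 | $1$ | $8a/3$ | $8/3$ | $8\delta^{-1}$ | $O(\delta^{-1/2})$ | $O(\delta^{-1/2})$ | 2 |
| 4 | $r_n'$ | $8a/3$ | $8/3$ | $8\delta$ | $16\delta^{-1}$ | $8\delta^{-1}$ | 3 |
| 5 | $r_n'$ | $0$ | $8/3$ | $8\delta$ | $O(\delta^{-1/2})$ | $8\delta^{-1}$ | 4 |

After row 5,

$$t_{p_4}=O(\delta^3), \tag{B-8}$$

with a constant that does not depend on $a$.

*The rest of the cycle.* The group $P_3$ contains the point $q_0$ of row 4, and $|t_{q_0}|\le3\gamma$. Keeping only $q_0$ in the maximum bounds $\phi$ from below, while $\phi(0)\le0$. Thus, however many points are added to $P_3$,

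$$\tfrac12|\hat t|^2\le\phi(0)-\phi(\hat t)\le\tfrac12|4t_{p_4}-2t_{q_0}|^2+|t_{q_0}|^2\le\tfrac{67}{2}\gamma^2 .$$

So $|\hat t|\le9\gamma$, Lemmas B1 and B2 continue to apply, and further major points satisfy (I2) and (I3).

The values $S_1$ and $S_2$ remain as in row 5. Since $\beta_4<0$, equation (B-2) gives $S_4\le O(\delta^3)$. Only terms 3 and 1 can therefore be cut at major iterations.

A cut of term 3 requires $S_3\ge S_1\ge5/2$. By (B-2), it then lies at distance at least $\delta^3/2$ from every point of $P_3$. The number of such cuts is bounded in terms of $\delta$ and $d$, after which term 1 is cut.

At that last point, $S_3\le S_1\le3$. By (B-2), $\min_{q\in P_3}|t-t_q|^2=O(\delta^6)$, and the same holds with $\hat t$ in place of $t$. Put $\Phi(t)=\frac32|t|^2-4t_{p_4}^Tt$. Then $\phi(t)=\Phi(t)-\min_{q\in P_3}|t-t_q|^2$, so

$$\Phi(\hat t)-O(\delta^6)\le\phi(\hat t)\le\min\Phi .$$

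It follows that

$$\hat t=\tfrac43t_{p_4}+O(\delta^3). \tag{B-9}$$

Cutting term 1 does not change $\phi$, and it gives $r_{n+1}=-\frac13(1-\delta)+O(\delta^2)$. This proves the next ratio bound in (I1). Since $\delta^3/\gamma=\delta^{1/4}$ is small, (B-8) and (B-9) prove (I4) for the next cycle.

The constant in (B-9) depends only on the explicit bounds in (I1)–(I3) and on $|\hat t|\le9\gamma$. It does not depend on the previous constant in (I4), so constants do not accumulate from cycle to cycle. ∎

### Completion of the proof

*The bounds do not cross.* By (B-2) and (I3),

$$D_i(0,q)=\tfrac12\alpha_ic_q^2\big(1+O(\delta^{5/2})\big)>0\qquad(q\in Q_i,\ i\ge1).$$

Also $\lambda_i(0)<0$ and $\ell_0(0)\le0$. Hence $\mathrm{LBD}_k\le\sum\ell_i(0)<0$.

On the other hand, $e_i(z^k)\le E_k$, $F(z)\ge-\Lambda|z|^2$ and $\mu=\Lambda+6$. In cycle $n$, inequality (B-3) gives

$$v(y^k)=F(z^k)-\sum_ie_i(z^k)+\mu E_k\ \ge\ r_n^2+|z^k|^2>0 . \tag{B-10}$$

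Since $v(y^0)>0$ as well, $\mathrm{UBD}_k>0$. With $\varepsilon=0$, the stopping test is never met.

*The rate.* Put $R_k^2=r_n^2+|z^k|^2$ for iteration $k$ in cycle $n$. By (B-4), the minor iterates with $R\le R_k\le2R$ lie in a ball of radius $2R$ and are at least $R/\sqrt{\kappa_0}$ apart. There are at most $(1+4\sqrt{\kappa_0})^d$ of them in the whole run.

Since $4^{-n}r_0\le|r_n|\le2^{-n}r_0$, cycles $0,\dots,n$ contain at most $C_2(n+1)$ iterations for some constant $C_2$. The same count shows that the minor iterates tend to $0$. The major iterates do so by (I2) and (I3).

At the last iteration of cycle $n\ge1$,

$$v(y^k)-\mathrm{LBD}_k=\mu E_k\le3\mu r_n^2 .$$

The gap $\mathrm{UBD}_k-\mathrm{LBD}_k$ is nonincreasing, so (ii) follows.

*The limit.* The functions $\ell_i$ have a common Lipschitz constant and satisfy $\ell_i(0)\le0$. Therefore $\limsup_k\ell_i(z^k)\le0$ for each $i$. Their sum is $\mathrm{LBD}_k$, which tends to $0$, so each of them tends to $0$. Undoing the normalization gives $\xi^k\to w(z^*)$, which proves (i).

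Finally, let $0<\varepsilon<v(y^0)$. By (ii), the run stops after $O(\log(1/\varepsilon))$ iterations as $\varepsilon\to0$, with $\mathrm{UBD}<\varepsilon$. The best point found is then not $y^0$, and (B-10) shows that it has $|z|<\sqrt\varepsilon$. This proves (iii). ∎
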